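# THE MINIMAX COMPLEXITY OF HIGH-DIMENSIONAL STOCHASTIC ZEROTH-ORDER NONSMOOTH NONCONVEX OPTIMIZATION IS SLIGHTLY SUBLINEAR IN $1/\delta$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many function values are needed to find a $(\delta,\epsilon)$-stationary point of an expectation of $G$-Lipschitz losses on $\mathbb R^d$ with initial gap $\Delta$. The best known bound is $\mathcal O(dG^2\Delta\delta^{-1}\epsilon^{-3})$. Matching lower bounds on $\mathbb R^d$ are available only when $N=\Delta/(\delta\epsilon)$ is at most polynomial in $G/\epsilon$. Assuming that $G/\epsilon$ and $N$ exceed universal constants and that $d$ exceeds a polynomial in them, we prove that the minimax complexity is
$$\frac{dG^2\Delta}{\delta\epsilon^3}\,\exp\Big(-\Theta\Big(\frac{\epsilon}{G}\sqrt{\log N}\Big)\Big)$$
up to constant factors. In this regime the familiar rate is therefore optimal exactly when $\log N=\mathcal O(G^2/\epsilon^2)$. The upper bound holds in every dimension and comes from extrapolating the displacement of reset-momentum epochs at many scales. The lower bound covers all randomized adaptive algorithms, including those that reuse samples. The same characterization, without the factor $d$, holds for stochastic first-order oracles.

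## 1 INTRODUCTION

Consider the problem
$$\min_{w\in\mathbb R^d} f(w):=\mathbb E_{Z\sim\mathcal D}[\ell(w;Z)],\tag{1}$$
where every $\ell(\cdot;z)$ is $G$-Lipschitz and $f(0)-\inf f\le\Delta$. Neither convexity nor smoothness is assumed. An algorithm observes values of $\ell$ and must return a Goldstein $(\delta,\epsilon)$-stationary point.

Kornowski & Shamir (2024) solve this task with order
$$\frac{dG^2}{\epsilon^2}\cdot N,\qquad N:=\frac{\Delta}{\delta\epsilon},\tag{2}$$
queries. Anonymous (2026) obtains the same dependence on $d,\delta,\epsilon$ from zeroth-order SGD with periodically reset momentum, and asks whether it is jointly optimal. The product in (2) has a simple meaning. One epoch costs $dG^2/\epsilon^2$ queries and lowers the objective by about $\delta\epsilon$, so $N$ epochs exhaust the gap.

Whether all $N$ epochs are needed is a geometric question. The standard hard instances force $N$ orthogonal moves of length $\delta$. They descend by $N\delta\epsilon$ over a distance $\delta\sqrt N$, which a $G$-Lipschitz function can do only if $N\le G^2/\epsilon^2$. Longer descent paths must keep their direction to some extent, and an algorithm might exploit this. For fixed $G/\epsilon$ and growing $N$, the best known lower bound grows only like $\log N$ (Xia & Yuan, 2026), while (2) is linear.

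> How does the cost of nonsmooth nonconvex optimization depend on the ratio of the gap $\Delta$ to the radius $\delta$?

**Contributions.** We answer this question in high dimension, up to universal constants in front and in the exponent.

First, (2) can be improved by a factor $\exp(c\frac\epsilon G\sqrt{\log N})$ in every dimension (Theorem 1). For fixed $G,\Delta,\epsilon$ the complexity is thus $d\cdot o(\delta^{-1})$. This qualifies the common statement that (2) is optimal in $\delta$ taken separately.

Second, no larger improvement is possible, apart from the value of $c$, once $G/\epsilon$ and $N$ exceed universal constants and $d$ is polynomially large in them (Theorem 2). In particular, (2) is optimal for $N$ up to $\exp(G^2/\epsilon^2)$. The hard instance is built from an entropy-like function of tail norms, whose Lipschitz constant does not grow with the length of the chain.

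Table 1: Stochastic zeroth-order query bounds on $\mathbb R^d$, in units of $dG^2/\epsilon^2$. The lower bounds require sufficiently large $d$, $G/\epsilon$ and $N$.

| Type | Reference | Bound |
|---|---|---|
| Upper | Kornowski & Shamir (2024) | $\mathcal O(N)$ |
| Upper | **Theorem 1** | $\mathcal O\big(Ne^{-c(\epsilon/G)\sqrt{\log N}}\big)$ |
| Lower | Xia & Yuan (2026), each fixed $p$ | $\Omega_p\big(\min\{N,(G/\epsilon)^{2p}\}\big)$ |
| Lower | Xia & Yuan (2026), $N\gtrsim G^2/\epsilon^2$ | $\Omega\big((G/\epsilon)^2\log(N\epsilon^2/G^2)\big)$ |
| Lower | **Theorem 2** | $\Omega\big(Ne^{-C(\epsilon/G)\sqrt{\log N}}\big)$ |

## 2 RELATED WORK

**Upper bounds** Finite-time guarantees for Goldstein stationarity begin with Zhang et al. (2020). Cutkosky et al. (2023) reached $\mathcal O(\delta^{-1}\epsilon^{-3})$ stochastic gradients through online learning. With function values, the successive bounds were $d^{3/2}\delta^{-1}\epsilon^{-4}$ (Lin et al., 2022), $d^{3/2}\delta^{-1}\epsilon^{-3}$ (Chen et al., 2023), and (2).

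Our epoch is a variant of the procedure of Cutkosky et al., and our extrapolation step is the pattern move of Hooke & Jeeves (1961). The principle that a path either is nearly straight or has a short chord is familiar from Jones (1990). We use it to trade path length against queries.

**Lower bounds** The first-order lower bounds of Cutkosky et al. (2023) and Kornowski (2026) match the upper bound for $N\lesssim G^2/\epsilon^2$. The latter concerns zero-respecting methods with exact gradients. Zhang et al. (2026) prove a joint zeroth-order bound when the queries and the gap are restricted to a ball. The closest work is Xia & Yuan (2026), who prove the bounds in Table 1 under milder conditions on $d$ than ours and pose the dependence on $\Delta$ as an open problem.

From Xia & Yuan we borrow the idea of gating a hidden chain by directions that must be estimated through Gaussian noise in a separate space. Random rotations and radial confinement come from Carmon et al. (2020). As in Kornowski (2026), gradients of a fixed sign prevent cancellation. The new ingredient is the chain itself.

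**Notation** Norms are Euclidean, $\Pi_R$ is the projection onto the centered ball of radius $R$, and $\log$ is natural. Vector inequalities and $(\cdot)_+$ are coordinatewise. The letters $c,C$ and the symbol $\lesssim$ refer to positive universal constants.

## 3 PRELIMINARIES

**Definition 1** (Goldstein, 1977)**.** *Let $\partial_\delta f(w)=\operatorname{conv}\bigcup_{\|v-w\|\le\delta}\partial f(v)$, where $\partial f$ is the Clarke subdifferential. The point $w$ is $(\delta,\epsilon)$-stationary if $\operatorname{dist}(0,\partial_\delta f(w))\le\epsilon$.*

**Assumption 1.** *Every $\ell(\cdot;z)$ is $G$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

**Assumption 2** (Zeroth-order oracle)**.** *Samples $z^{(1)},z^{(2)},\dots$ are drawn independently from $\mathcal D$. A query $(w,j)$ returns $\ell(w;z^{(j)})$.*

Let $\mathcal T_0$ be the smallest query budget with which some randomized algorithm, given $d,G,\Delta,\delta,\epsilon$, returns a $(\delta,\epsilon)$-stationary point with probability at least $2/3$ on every such instance.

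**Randomized smoothing** Let $f_\nu(w)=\mathbb E f(w+\nu U)$, with $U$ uniform in the unit ball. For $u$ uniform on the unit sphere, put
$$\hat g_\nu(w;z)=\frac d{2\nu}\big(\ell(w+\nu u;z)-\ell(w-\nu u;z)\big)u.$$

**Lemma 1** (Shamir, 2017; Lin et al., 2022)**.** *The function $f_\nu$ is continuously differentiable, $|f_\nu-f|\le\nu G$, and $\nabla f_\nu(w)\in\partial_\nu f(w)$. Moreover $\mathbb E\hat g_\nu(w;Z)=\nabla f_\nu(w)$ and $\mathbb E\|\hat g_\nu(w;Z)\|^2\le\Gamma^2:=CdG^2$.*

**Certifying nonstationarity** Null sets can be ignored when forming $\partial f$ from limits of gradients (Clarke, 1990, Theorem 2.5.1). This gives the following test.

**Lemma 2.** *If $\langle\nabla f,e\rangle\ge a>0$ almost everywhere within distance $2\delta$ of $w$, then $\operatorname{dist}(0,\partial_\delta f(w))\ge a/\|e\|$.*

## 4 MAIN RESULTS

We give the algorithm first, then the lower bound, and finally the first-order version.

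### 4.1 MULTISCALE EXTRAPOLATION

**The algorithm** Set
$$K=\lceil(100\Gamma/\epsilon)^2\rceil,\qquad \eta=\frac{\delta}{2\Gamma\sqrt K},\qquad \nu=\frac{\delta\epsilon}{400G}.$$

**Algorithm 1** EPOCH$(w)$

1. Reset $m_0\leftarrow0$.
2. For $k=1,\dots,K$, draw $s_k\sim\mathrm{Unif}[0,1]$ and a fresh sample $z_k$. Set $g_k\leftarrow\hat g_\nu(w-s_km_{k-1};z_k)$ and $m_k\leftarrow\Pi_{\delta/2}(m_{k-1}+\eta g_k)$.
3. Return $w^+=w-m_{k-1}$ for a uniform $k\in\{1,\dots,K\}$.

**Lemma 3.** *For $\epsilon\le G$ we have $\|w^+-w\|\le\delta/2$ and*
$$\mathbb E[f(w)-f(w^+)]\ge\delta\epsilon\Big(\tfrac12\mathbf 1\{w\text{ is not }(\delta,\epsilon)\text{-stationary}\}-\tfrac1{100}\Big).$$

The proof is in Section A.1. The outer loop uses
$$n=\lceil\log_2(50N)\rceil,\quad j_0=\lfloor n/2\rfloor,\quad L_j=\frac{2^j\delta}2,\quad D_j=\frac{2^j\delta\epsilon}{25},\quad B_j=2+\frac{(j-j_0)_+}n.$$
A call at level $j$ is meant to lower $f$ by $D_j$. To *estimate $f(w)-f(y)$ to accuracy $a$*, we average $\ell(w;z)-\ell(y;z)$ over $1+\lceil2(n+6)G^2\|w-y\|^2/a^2\rceil$ fresh samples.

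**Algorithm 2** DESCEND$(j,w)$

If $j\le j_0$ (a *direct call*):

1. Run $2^j$ consecutive epochs from $w$, ending at $y$.
2. Estimate $f(w)-f(y)$ to accuracy $D_j/4$. If the estimate is at least $5D_j/4$, return $y$.
3. Otherwise halt the whole algorithm and output the starting point of a uniformly chosen one of these epochs.

If $j>j_0$:

1. Set $y\leftarrow$ DESCEND$(j-1,w)$ and $\kappa_1\leftarrow(B_{j-1}-\|y-w\|^2/L_{j-1}^2)_+$.
2. Let $\gamma$ be the largest integer power of two not exceeding $(\kappa_1+1/n)/64$, and set $i\leftarrow j-1+\log_2\gamma$.
3. Set $\hat y\leftarrow2y-w$, and estimate $f(y)-f(\hat y)$ to accuracy $D_i/4$.
4. If the estimate is at least $D_{j-1}-3D_i/4$, return DESCEND$(i,\hat y)$. Otherwise return DESCEND$(j-1,y)$.

The analysis rests on one inequality that couples displacement and cost. Put
$$\vartheta=\frac{D_j}{GL_j}=\frac{2\epsilon}{25G},\qquad \mu=\frac{\vartheta}{258\sqrt n},\qquad Q_j=\frac{2^j}{(1+\mu)^{(j-j_0)_+}}.$$

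**Lemma 4.** *Let $\epsilon\le G$ and $n\ge C$, and suppose all estimates meet their accuracy. If a call at level $j\le n$ from $w$ returns $w'$ after $Q$ epochs, then*
$$f(w)-f(w')\ge D_j\qquad\text{and}\qquad\frac{\|w'-w\|^2}{L_j^2}+\frac Q{Q_j}\le B_j\le3.$$

*Proof sketch.* An accepted extrapolation saves a constant fraction of the cost allowance. After a rejection, Lipschitz continuity forces the second displacement to differ from the first, and the parallelogram law shortens their sum. Either gain pays for a speedup by $1+\mu$, up to an error $\mathcal O(\mu^2/\vartheta^2)=\mathcal O(1/n)$. See Section A.2. □

**Theorem 1.** *Under Assumptions 1 and 2, for all $d\ge1$, $\epsilon\le G$ and $N\ge1$,*
$$\mathcal T_0\le C\,\frac{dG^2\Delta}{\delta\epsilon^3}\exp\Big(-c\,\frac\epsilon G\sqrt{\log N}\Big).$$
*The algorithm evaluates each sample at only two points.*

*Proof.* See Section A.3. □

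### 4.2 A MATCHING LOWER BOUND

**The chain** Fix an integer $q\ge1$, a slope $\theta\in(0,1]$ and $M\ge1$. For $y\in\mathbb R^q$ let $r_s(y)=\|(y_s,\dots,y_q)\|$, with $r_{q+1}=0$ and $r_0=\infty$. Put
$$\phi(t)=\sqrt{t^2+\theta^{-2}}-\theta^{-1},\qquad\lambda_0=8\theta,\qquad\lambda_1=e^M\lambda_0.$$
For a large universal constant $A$, define
$$E(y)=\int_{\lambda_0}^{\lambda_1}\min_{1\le s\le q+1}\big\{\lambda(s-1)+\phi(r_s(y))\big\}\frac{d\lambda}\lambda,\qquad P(x)=\min_y\big\{E(y)+A\|x-y\|\big\}.\tag{3}$$
The function $P$ is $A$-Lipschitz for every $q$, and $0=P(0)\le P\le q\lambda_1$. The objective will contain $-P$.

Let $\delta_1=1/(24A)$. A vector $\xi$ is a *gradient near $x$* if $\xi=\nabla E(y)$, where $y$ attains the minimum defining $P(x')$ for some $x'\ge0$ with $\|x'-x\|\le\delta_1$.

**Lemma 5.** *There are universal $A\ge16$ and $c_1>0$ such that, if $M\ge1+\theta\sqrt{\log(2+q\lambda_1)}$, every $x\ge0$ satisfies at least one of the following.*

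*(i) For some $s\in\{1,\dots,q+1\}$, $r_s(x)\le1/2$ and $r_{s-1}(x)\ge7/2$.*

*(ii) Some unit vector $e\ge0$ has $\langle\xi,e\rangle\ge c_1\theta$ for all gradients $\xi$ near $x$.*

*Proof sketch.* The gradient of $E$ is a combination of tail directions with total weight $M$. Tails of comparable norm are positively correlated, and only logarithmically many scales occur. So the weight cannot spread enough to make the slope smaller than order $\theta$. If the minimization in (3) can move far from $x$, we show that all nearby gradients share a direction of constant slope. See Section B. □

**Theorem 2.** *Suppose that $\epsilon\le cG$, $N\ge C$ and*
$$d\ge C\big(N^2+NG^2/\epsilon^2\big)\log(NG/\epsilon).\tag{4}$$
*Under Assumptions 1 and 2,*
$$\mathcal T_0\ge c\,\frac{dG^2\Delta}{\delta\epsilon^3}\exp\Big(-C\,\frac\epsilon G\sqrt{\log N}\Big).$$

*Proof sketch.* Take $\theta$ of order $\epsilon/G$ and hide the chain by a random rotation. In case (i) of Lemma 5, we supply the missing slope through a Gaussian key that unlocks coordinate $s$. Finding each key takes $\Omega(d/\theta^2)$ queries, and the gap allows order $Ne^{-M}$ keys. See Section C. □

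**Remark** Under the hypotheses of Theorem 2, the rate (2) is optimal up to constants if and only if $\log N=\mathcal O(G^2/\epsilon^2)$. The speedup in Theorem 1 therefore matters only at extremely small radii, and we make no practical claim for it.

### 4.3 FIRST-ORDER COUNTERPART

Define $\mathcal T_1$ like $\mathcal T_0$, but let a query also return $\nabla\ell(w;z^{(j)})$ whenever it exists.

**Corollary 1.** *Under the same respective hypotheses, Theorems 1 and 2 hold for $\mathcal T_1$ with the factor $d$ deleted from both bounds.*

*Proof.* See Section D. □

## 5 CONCLUSION

In high dimension, stochastic zeroth-order nonsmooth nonconvex optimization is cheaper than (2) by a factor $\exp(\Theta(\frac\epsilon G\sqrt{\log N}))$. A factor of the same form appears with gradient access, so it reflects the geometry of Lipschitz functions. We have not determined the constant in the exponent, the smallest dimension for which the lower bound holds, or the complexity with noiseless function values.

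## A CONVERGENCE ANALYSIS

### A.1 Proof for Lemma 3

Let $v_k=w-s_km_{k-1}$. Integrating along the segment gives
$$\mathbb E[f_\nu(w)-f_\nu(w-m_{k-1})]=\mathbb E\langle g_k,m_{k-1}\rangle.$$
For a fixed $m^*$ with $\|m^*\|\le\delta/2$, nonexpansiveness of the projection gives
$$2\eta\langle g_k,m^*-m_{k-1}\rangle\le\|m_{k-1}-m^*\|^2-\|m_k-m^*\|^2+\eta^2\|g_k\|^2.$$
Summing and taking expectations,
$$\mathbb E[f_\nu(w)-f_\nu(w^+)]\ge\frac1K\sum_k\mathbb E\langle\nabla f_\nu(v_k),m^*\rangle-\frac{\delta\Gamma}{2\sqrt K}.$$
If $w$ is stationary, take $m^*=0$. Otherwise take $m^*$ of length $\delta/2$ along the minimum-norm element of $\partial_\delta f(w)$. Since $\nabla f_\nu(v_k)\in\partial_\delta f(w)$, each inner product is then at least $\delta\epsilon/2$. The subtracted term is at most $\delta\epsilon/200$, and replacing $f_\nu$ by $f$ costs at most $2\nu G=\delta\epsilon/200$. □

### A.2 Proof for Lemma 4

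We have $1/(128n)\le\gamma\le1/16$. So for large $n$, every level reached from a level above $j_0$ is at least $n/4$, and
$$Q_i\le\gamma(1+\mu)^{\log_2(128n)}Q_{j-1}\le2\gamma Q_{j-1}.$$

We use induction on $j$. For a direct call, the test guarantees the descent, and both fractions are at most 1.

Let $j>j_0$. Write $a_1=(y-w)/L_{j-1}$, and let the first subcall use $t_1Q_{j-1}$ epochs. By induction, $\|a_1\|^2\le3$ and $t_1\le\kappa_1=B_{j-1}-\|a_1\|^2$.

*The extrapolation is accepted.* Then $f(y)-f(\hat y)\ge D_{j-1}-D_i$, so the total descent is at least $2D_{j-1}=D_j$. The second subcall moves at most $\sqrt3\gamma L_{j-1}$ and uses at most $3Q_i\le6\gamma Q_{j-1}$ epochs. Therefore
$$\frac{\|w'-w\|^2}{L_j^2}\le\|a_1\|^2+4\gamma,\qquad\frac Q{Q_j}\le\frac{1+\mu}2(\kappa_1+6\gamma)\le\frac34\kappa_1+\frac92\gamma.$$
Since $\frac{17}2\gamma\le(\kappa_1+1/n)/4$, the sum is at most $B_{j-1}+1/n=B_j$.

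*The extrapolation is rejected.* The two subcalls together descend by at least $D_j$. Let $a_2=(w'-y)/L_{j-1}$, $\kappa_2=B_{j-1}-\|a_2\|^2$ and $\beta=\|a_1-a_2\|$.

Rejection implies $f(y)-f(\hat y)\le D_{j-1}-D_i/2$, whereas $f(y)-f(w')\ge D_{j-1}$. Hence
$$GL_{j-1}\beta=G\|\hat y-w'\|\ge D_i/2,$$
that is, $\beta\ge\vartheta\gamma/2$. It follows that $\kappa_1\le128\gamma\le256\beta/\vartheta$. Also $|\kappa_1-\kappa_2|\le2\sqrt3\beta$. Thus $\bar\kappa:=(\kappa_1+\kappa_2)/2\le258\beta/\vartheta$.

By the parallelogram law and induction,
$$\frac{\|w'-w\|^2}{L_j^2}+\frac Q{Q_j}\le\Big(B_{j-1}-\bar\kappa-\frac{\beta^2}4\Big)+(1+\mu)\bar\kappa\le B_{j-1}+\frac\beta{\sqrt n}-\frac{\beta^2}4\le B_j.\qquad\square$$

### A.3 Proof for Theorem 1

Suppose first that $n\le C'G^2/\epsilon^2$, where $C'$ is a large universal constant. Run $\lceil100N\rceil$ epochs from $0$ and output the starting point of a random epoch. Summing Lemma 3 shows that it is nonstationary with probability at most $1/25$. This suffices, because the exponential factor is bounded below in this range.

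Otherwise run DESCEND$(n,0)$. There are at most $2^{n+1}$ calls. By Hoeffding's inequality, each estimate misses its accuracy with conditional probability at most $2^{-n}/100$.

Consider a direct call with $J\ge2^{n/4}$ epochs, of which $J'$ start at nonstationary points. Each epoch changes $f$ by at most $G\delta/2$. By Lemma 3 and Azuma's inequality, the descent is at least
$$\delta\epsilon\,(J'/2-J/50),\tag{5}$$
except with conditional probability $\exp(-J\epsilon^2/(2\cdot10^4G^2))\le2^{-n}/100$. So with probability at least $0.96$, all estimates are accurate and (5) holds in all direct calls. We work on this event.

Since $D_n>\Delta$, Lemma 4 shows that the top call cannot return. Hence some direct call halts. Its descent is at most $3D_j/2=3J\delta\epsilon/50$, and (5) gives $J'\le J/6$. The overall success probability is at least $0.96\cdot\frac56>\frac23$.

At halting, every epoch belongs either to the last direct call or to a completed first subcall of a call on the recursion stack. The levels on the stack are distinct, and $Q_j\ge\frac43Q_{j-1}$. By Lemma 4 the number of epochs is at most
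$$Q_{j_0}+3\sum_{j\le n}Q_j\lesssim Q_n\le2^ne^{-\mu n/4}\lesssim N\exp\Big(-c\frac\epsilon G\sqrt{\log N}\Big).$$
Each epoch costs $2K\lesssim dG^2/\epsilon^2$ queries.

Each estimate costs $\mathcal O(n^3G^2/\epsilon^2)$ queries, by Lemma 4 and $\gamma\ge1/(128n)$. There are at most twice as many estimates as direct calls, and each direct call has at least $2^{n/4}$ epochs. The estimates therefore change the total by only a constant factor. Stopping when this budget is exceeded makes the query bound deterministic. □

## B THE SLOPE OF THE CHAIN

### B.1 Some useful lemmas

The function $\phi$ is convex, and $\phi'(t)=t/\sqrt{t^2+\theta^{-2}}\le1$ is increasing and concave. Also $\phi(t)\le\theta t^2/2$ and $t\phi'(t)\le2\phi(t)$.

Fix $y$ and write $r_s=r_s(y)$. The minimizing index in (3) is unique for all but finitely many $\lambda$. Let $a_s$ be the $d\lambda/\lambda$ measure of the set on which it equals $s$, so that $\sum_sa_s=M$. By dominated convergence, $E$ is differentiable, with
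$$\nabla E(y)=\sum_{s:\,r_s>0}\alpha_s\nabla r_s(y)=(p_iy_i)_i,\qquad\alpha_s=a_s\phi'(r_s),\qquad p_i=\sum_{s\le i}\frac{a_s}{\sqrt{r_s^2+\theta^{-2}}}.\tag{6}$$
Keeping the minimizing indices fixed and using concavity of the square root,
$$E(y')\le E(y)+\tfrac12\sum_ip_i\big(y_i'^2-y_i^2\big)\qquad\text{for all }y'.\tag{7}$$
Comparing the index $s$ with $q+1$ and with $s-1$,
$$a_s>0\quad\Longrightarrow\quad r_s\le r_{\max}:=q\lambda_1+\theta^{-1}\ \text{ and }\ r_{s-1}\ge4.\tag{8}$$

If $y$ attains $P(x')$ for some $x'\ge0$, then $\xi=\nabla E(y)$ satisfies the optimality conditions
$$\|\xi\|\le A,\qquad x'-y=\|x'-y\|\,\xi/A.\tag{9}$$
Together with (6), these give $0\le y\le x'$, $\xi\ge0$, and $\xi_i=0$ whenever $x_i'=0$.

For $x\ge0$ and $t>0$, let $u_t(x)$ have coordinates $x_i\mathbf 1\{r_i(x)\le t\}/t$. For a function $\Lambda\ge0$ on $(0,\infty)$, put
$$\|\Lambda\|_*^2=\int\Lambda(t)^2\frac{dt}t,\qquad V_x\Lambda=\int\Lambda(t)u_t(x)\frac{dt}t,\qquad\underline\Lambda(r)=\inf_{4r\le t\le8r}\Lambda(t).$$

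**Lemma 6.** *We have $\|V_x\Lambda\|\le\sqrt2\|\Lambda\|_*$, and $\|t\mapsto\langle u_t(x),\zeta\rangle\|_*\le\sqrt2\|\zeta\|$ for every vector $\zeta$. For $y\ge0$,*
$$\langle\nabla E(y),V_x\Lambda\rangle\ge\frac{\log2}{16}\sum_{s:\ r_s(y)>2\|y-x\|}\alpha_s\,\underline\Lambda(r_s(y)).$$

*Proof.* The set $\{i:r_i(x)\le t\}$ is a tail on which $x$ has norm at most $t$. Hence $\langle u_t,u_{t'}\rangle\le\min(t/t',t'/t)$. This kernel has integral 2 against $dt'/t'$, so Schur's test and duality give the first two claims.

If $r=r_s(y)>2\|y-x\|$ and $t\in[4r,8r]$, then $r_s(x)\le t$. Therefore
$$\langle\nabla r_s(y),u_t(x)\rangle\ge\frac{r^2-r\|y-x\|}{rt}\ge\frac1{16}.$$
All other contributions are nonnegative. □

The next lemma bounds how far $E$ can fall in terms of its weights at the starting point. Its constants do not depend on $M$, $q$ or $\theta$.

**Lemma 7.** *Let $y\ge0$, $\rho>0$ and $\|y-y^*\|\le2\rho$. Put $S(t)=\sum_{i:\,r_i(y)\le t}y_i|y_i-y_i^*|$. Then*
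$$E(y)-E(y^*)\le\sum_{s:\,r_s>0}\alpha_s\min\Big\{r_s,\frac{S(2r_s)+64\rho^2}{r_s}\Big\}+C\rho.$$

*Proof.* **A monotone lower bound on the tails.** We have $S(t)\le2\rho t$. By convexity of the norm, $r_s(y^*)\ge r_s-S(r_s)/r_s$ when $r_s>0$.

The average $\bar S(t)=t^{-1}\int_t^{2t}S$ satisfies $S(t)\le\bar S(t)\le S(2t)\le4\rho t$, and $0\le\bar S'\le8\rho$ almost everywhere. Define
$$\tau(t)=\Big(t-\frac{\bar S(t)+64\rho^2}t\Big)_+,\qquad\tau(0)=0.$$
Then $r_s(y^*)\ge\tau(r_s)$ for every $s$. The function $\tau$ vanishes on $[0,8\rho]$. Beyond $8\rho$, the expression in parentheses is at least $t-12\rho$, and its derivative is nonnegative and within $12\rho/t$ of 1. So $\tau$ is nondecreasing and Lipschitz, with
$$|\tau'(t)-1|+|\tau(t)/t-1|\lesssim\min(1,\rho/t).$$
Let $\sigma=\phi\circ\tau\circ\phi^{-1}$. Then $\sigma'(\phi(t))=\tau'(t)\phi'(\tau(t))/\phi'(t)$, and the ratio $\phi'(\tau(t))/\phi'(t)$ lies in $[\tau(t)/t,1]$. Since $\phi'\le1$,
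$$\int_0^\infty(1-\sigma')^2\lesssim\int_0^\infty\min(1,\rho/t)^2\,dt=2\rho.\tag{10}$$

**An entropy representation.** Let $\Psi(g)=\int_{\lambda_0}^{\lambda_1}\min(g,\lambda)\,d\lambda/\lambda$. Any sequence $\Phi_1\ge\dots\ge\Phi_{q+1}=0$ with gaps $g_i=\Phi_i-\Phi_{i+1}$ satisfies
$$\min_s\{\lambda(s-1)+\Phi_s\}\ge\sum_{i\le q}\min(\lambda,g_i),\tag{11}$$
with equality if the gaps are nonincreasing.

Take $\Phi$ to be the greatest convex minorant of the sequence $(\phi(r_s))_s$. This replacement leaves the minima in (3) unchanged, and $\Phi_s=\phi(r_s)$ whenever $a_s>0$. For all but finitely many $\lambda$, the minimizing index is at most $i$ exactly when $\lambda>g_i$. Thus
$$E(y)=\sum_i\Psi(g_i),\qquad\Psi'(g_i)=\sum_{s\le i}a_s.$$
Since $\sigma$ is nondecreasing, $\phi(r_s(y^*))\ge\sigma(\Phi_s)$. Applying (11) to the latter sequence gives $E(y^*)\ge\sum_i\Psi(g_i^*)$, where $g_i^*=\sigma(\Phi_i)-\sigma(\Phi_{i+1})$.

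**Comparison.** The function $\Psi(g)+g\log g$ is convex. Hence, for $g>0$ and $g^*\ge0$,
$$\Psi(g)-\Psi(g^*)\le\Psi'(g)(g-g^*)+g^*\log\frac{g^*}g-g^*+g\le\Psi'(g)(g-g^*)+\frac{(g-g^*)^2}g.$$
Sum over $i$, noting that $g_i=0$ implies $g_i^*=0$. By Cauchy–Schwarz, the quadratic terms total at most the left side of (10). By summation by parts and convexity of $\phi$, the linear terms total
$$\sum_sa_s\big(\Phi_s-\sigma(\Phi_s)\big)\le\sum_s\alpha_s\big(r_s-\tau(r_s)\big).$$
The definition of $\tau$ finishes the proof. □

### B.2 Proof for Lemma 5

Consider the compact set
$$Y=\{y:\ E(y)+\tfrac A8\|x-y\|\le P(x)+2A\delta_1\}.$$
Since $P$ is $A$-Lipschitz, $Y$ contains every minimizer for every $x'$ within $\delta_1$ of $x$. Choose $y^*\in Y$ farthest from $x$, and set $\rho=\|x-y^*\|$.

Below, $\xi=\nabla E(y)$ is an arbitrary gradient near $x$, associated with $x'$. Thus $\|y-x\|\le\rho$. The test vectors will depend only on $x$ and $y^*$.

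**Case 1: $\rho<1/6$.** If some such $y$ has $a_s>0$ and $r_s(y)\le1/3$, then (8) gives alternative (i).

Otherwise take $\Lambda(t)=\mathbf 1\{1\le t\le8r_{\max}\}/\phi'(t/8)$. Lemma 6 and (8) give $\langle\xi,V_x\Lambda\rangle\gtrsim\sum_sa_s=M$. Moreover,
$$\|\Lambda\|_*^2\le\log(8r_{\max})+32\theta^{-2}\lesssim\log(2+q\lambda_1)+\theta^{-2}\le M^2/\theta^2.$$
Normalizing $V_x\Lambda$ gives (ii).

**Case 2: $\rho\ge1/6$.** Now $A\delta_1\le\rho/4$. With absolute values taken coordinatewise, put
$$\Lambda_1(t)=\langle u_t(x),|x-y^*|\rangle+\min(t,\rho^2/t),\qquad e=\rho^{-1}V_x\Lambda_1+u_{7\rho}(x).$$
Both summands of $e$ are nonnegative, and $\|e\|\lesssim1$ by Lemma 6. It suffices to show $\langle\xi,e\rangle\ge1/23$.

*Subcase 2a: $\|y-x\|\le\rho/A$.* We have
$$E(y)\ge P(x)-2A\delta_1-\rho,\qquad E(y^*)\le P(x)+2A\delta_1-A\rho/8.$$
Therefore
$$E(y)-E(y^*)\ge(A/8-2)\rho.\tag{12}$$

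Define $\Lambda_2(t)=\langle u_t(y),|y-x|\rangle+\min\{t,\rho^2/(A^2t)\}$. By Lemma 6, $\|\Lambda_2\|_*\lesssim\rho/A$. We bound $S$ using
$$y_i|y_i-y_i^*|\le y_i|y_i-x_i|+|y_i-x_i||x_i-y_i^*|+x_i|x_i-y_i^*|.$$
If $r>2\rho/A$, then $r_i(y)\le2r$ implies $r_i(x)\le4r$. So for $t\in[4r,8r]$,
$$\frac{S(2r)}r\le8\langle u_t(y),|y-x|\rangle+\frac{\rho^2}r+8\langle u_t(x),|x-y^*|\rangle.$$
If $0<r\le2\rho/A$, then $r\lesssim\underline\Lambda_2(r)$. In both ranges,
$$\min\Big\{r,\frac{S(2r)+64\rho^2}r\Big\}\lesssim\underline\Lambda_1(r)\mathbf 1\{r>2\rho/A\}+\underline\Lambda_2(r).$$
Apply Lemma 7, then Lemma 6 with base points $x$ and $y$, and finally $\|\xi\|\le A$:
$$E(y)-E(y^*)\lesssim\langle\xi,V_x\Lambda_1\rangle+\langle\xi,V_y\Lambda_2\rangle+\rho\lesssim\langle\xi,V_x\Lambda_1\rangle+\rho.$$
The implied constant does not depend on $A$. For a sufficiently large universal $A$, comparison with (12) yields $\langle\xi,V_x\Lambda_1\rangle\ge\rho$.

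*Subcase 2b: $\|y-x\|>\rho/A$.* Then $A\|x'-y\|\ge3\rho/4$, and (9) gives $\|\xi\|=A$. Split $\xi=\xi^{\rm f}+\xi^{\rm c}$, where $\xi^{\rm f}$ keeps the coordinates with $r_i(y)\le6\rho$.

We claim $\|\xi^{\rm c}\|<A/2$. Because $p_i$ is nondecreasing, $p_ir_i(y)\le\|\xi\|$. Hence $p_i\le A/(6\rho)$ on the support of $\xi^{\rm c}$. If the claim failed, (7) applied to $y'=y-3\rho\,\xi^{\rm c}/\|\xi^{\rm c}\|$ would give
$$E(y')\le E(y)-\tfrac32A\rho+\tfrac34A\rho.$$
Then $y'\in Y$ and $\|y'-x\|\ge2\rho$, contradicting the choice of $y^*$.

Consequently $\|\xi^{\rm f}\|^2\ge3A^2/4$. By (9) and $y\ge0$,
$$\langle\xi^{\rm f},x\rangle\ge\langle\xi^{\rm f},x'-y\rangle-A\delta_1\ge\tfrac34A\|x'-y\|-\tfrac14\rho\ge\tfrac5{16}\rho.$$
On the support of $\xi^{\rm f}$ we have $r_i(x)\le7\rho$. Thus $\langle\xi,u_{7\rho}(x)\rangle\ge5/112\ge1/23$. □

## C PROOF FOR THEOREM 2

### C.1 The instance

Let $q,\theta,M$ satisfy the hypothesis of Lemma 5. Put $d'=\lfloor d/2\rfloor$ and write $w=(w_1,w_2)\in\mathbb R^{d'}\times\mathbb R^{d'}$, ignoring one coordinate if $d$ is odd. Set
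$$b=\min(1,c_1/18),\qquad\theta'=b\theta/200,\qquad R=C(q\lambda_1+\sqrt q)/\theta',$$
with $C$ large.

Let $U\in\mathbb R^{d'\times q}$ have orthonormal columns $U_i$. Keys $v_1,\dots,v_q\in\mathbb R^{d'}$ are *admissible* if their norms are at most $3/2$ and their pairwise distances exceed 1.

Let $\psi$ clip a number to $[0,1]$, and let $[\cdot]_3$ clip it to $[-3,3]$. Let $H$ be the Huber function with $H(0)=0$ and $\nabla H=\Pi_3$. For $h\in\mathbb R^q$ put $x=(h-\mathbf 1)_+$, and for $s\le q$ define
$$\chi_s(x)=\psi(r_{s-1}(x)-2)\,\psi(2-r_s(x)),\qquad o_s(\omega)=\psi(2-4\|\omega-v_s\|).$$
At most one selector $\chi_s$ is nonzero at any point. For admissible keys, the same holds for the gates $o_s$. Define
$$F(h,\omega)=-P(x)+\|(-h-\mathbf 1)_+\|+b\theta\Big(H(\omega)-\sum_s\chi_s(x)\langle v_s,\Pi_3\omega\rangle-\frac1{200}\sum_so_s(\omega)[h_s]_3\Big).$$
With $h=h(w)=U^\top\Pi_{2R}w_1$, set
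$$f(w)=F(h,w_2)+(\|w_1\|-R)_+,\qquad\ell(w;z)=f(w)-\sum_s\chi_s(x)\langle z_s,\Pi_3w_2\rangle.$$
The vectors $z_s$ are independent $\mathcal N(0,I/d')$ vectors, each replaced by zero if its norm exceeds 2. By symmetry, $\mathbb E\ell=f$.

### C.2 Geometry

**Lemma 8.** *For admissible keys, every $\ell(\cdot;z)$ is $C_2$-Lipschitz and $f(0)-\inf f\le2q\lambda_1$. If $h_q(w)\le1$, then $\operatorname{dist}(0,\partial_{\delta_1/2}f(w))\ge c_2\theta$. Here $c_2,C_2$ are universal.*

*Proof.* The terms of each sum are $\mathcal O(1)$-Lipschitz and are nonzero on disjoint sets. This gives the first claim. The second follows from $f(0)=0$ and $f\ge-q\lambda_1-5\theta$.

**Step 1.** We show that if $h_q\le1$, some unit vector $(e_h,e_\omega)$ has inner product at least $\theta'$ with $\nabla F$ almost everywhere in the $\delta_1$-ball around $(h,\omega)$.

Suppose that $P((\cdot-\mathbf 1)_+)$ is differentiable at a point $h'$ of this ball. Let $x'=(h'-\mathbf 1)_+$, and let $y$ attain $P(x')$. The function
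$$h''\mapsto E\big((h''-\mathbf 1)_+-x'+y\big)+A\|x'-y\|$$
touches $P((\cdot-\mathbf 1)_+)$ from above at $h'$. It has gradient $\xi=\nabla E(y)$ there, because $\xi_i=0$ whenever $h_i'\le1$. So the gradient of $P((\cdot-\mathbf 1)_+)$ at $h'$ is a gradient near $x$, and in particular it is nonnegative.

It follows that every term of $F$, except the selector term, has a nonpositive gradient in $h$. The selector term has $h$-gradient of norm at most $9b\theta\le c_1\theta/2$. Under alternative (ii) of Lemma 5, the direction $(-e,0)$ therefore works.

Under alternative (i) we have $s\le q$, since $x_q=0$. Also $\chi_s\equiv1$ on the ball, so $\nabla_hF\le0$ there. The gate term has $\omega$-gradient of norm at most $0.06\,b\theta$. There are four cases.

- If $\|\omega\|>5/2$, the direction $(0,\omega/\|\omega\|)$ gives at least $b\theta(5/2-\delta_1-3/2-0.06)$.
- If $\|\omega\|\le5/2$ and $\|\omega-v_s\|\ge1/5$, the unit direction along $(0,\omega-v_s)$ gives at least $b\theta(1/5-\delta_1-0.06)$.
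- If $\|\omega-v_s\|<1/5$ and $h_s\ge-2$, then $o_s\equiv1$ and $|h_s'|<3$ on the ball. The negative $s$-th coordinate direction gives at least $b\theta/200$.
- If $h_s<-2$, then $\|(-h-\mathbf 1)_+\|\ge1$. The unit direction along $(-(-h-\mathbf 1)_+,0)$ gives at least $1/2$.

**Step 2.** We claim that, almost everywhere,
$$\langle\nabla_hF,h\rangle\ge-C(q\lambda_1+\sqrt q).\tag{13}$$
For the term $-P$, equations (6) and (9) and the inequality $t\phi'(t)\le2\phi(t)$ give
$$\langle\xi,h\rangle=\langle\xi,y\rangle+A\|x-y\|+\textstyle\sum_i\xi_i\le2P(x)+A\sqrt q.$$
A selector varies only through tails with $r_s(x)\le3$, and for these $0\le\langle\nabla_hr_s(x),h\rangle\le3+\sqrt q$. The gate term contributes $\mathcal O(1)$, and the negative-part penalty contributes a nonnegative amount. This proves (13).

**Step 3.** Let $e=(Ue_h,e_\omega)$. If $\|w_1\|\le R+1$, the map $w'\mapsto(h(w'),w_2')$ is linear and surjective on the $\delta_1$-ball around $w$. Step 1 then gives, for almost every $w'$ in this ball,
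$$\langle\nabla f(w'),e\rangle\ge\theta'-\mathbf 1\{\|w_1'\|>R\}.$$
If $\|w_1\|\ge R-1$, let $e'=(w_1/\|w_1\|,0)$. The radial direction varies by $\mathcal O(1/R)$ over the ball, and $h$ is constant along rays beyond radius $2R$. So (13) and the choice of $R$ give, almost everywhere in the ball,
$$\langle\nabla f(w'),e'\rangle\ge\mathbf 1\{\|w_1'\|>R\}-\theta'/2.$$
Apply Lemma 2 with $e$ if $\|w_1\|\le R-1$, with $e'$ if $\|w_1\|\ge R+1$, and with $e+e'$ otherwise. In each case the distance is at least $\theta'/4$. □

### C.3 Information

**Lemma 9.** *Let $d'\ge CR^2\log R$ and $n_0=\lfloor d'/(2\theta^2)\rfloor$. For every algorithm making fewer than $qn_0$ queries, there are $U$ and admissible keys for which its output has $h_q\le1$ with probability at least $8/9$.*

*Proof.* Treat the output as one further query, and number the samples in order of first use. Draw $U$ uniformly. Draw all keys $v_s$ and all noise vectors $z_s^{(j)}$ independently from $\mathcal N(0,I/d')$, without truncation.

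Divide the queries into at most $q$ consecutive phases of length $n_0$. In an *ideal run*, answer the queries of phase $s$ by the formula for $\ell$, with $h_i$ replaced by zero for all $i\ge s$. Such an answer depends only on the query, on $U_{<s}$, $v_{<s}$ and $z^{(j)}_{<s}$, and on the measurement
$$\langle b\theta v_s+z_s^{(j)},\Pi_3w_2\rangle.\tag{14}$$
Call a query in phase $s$ *good* if $|h_i|<1$ and $\|w_2-v_i\|>1/2$ for all $i\ge s$. The true and ideal formulas agree on a neighborhood of a good query. We bound the probability of a bad query in the ideal run.

*The rotation.* Given $U_{<s}$ and a query of phase $s$, each $U_i$ with $i\ge s$ is uniform on the unit sphere of a subspace of dimension at least $d'/2$. Concentration on the sphere gives
$$\mathbb P(|h_i|\ge1)\le2e^{-d'/(16R^2)}.$$

*The keys.* Condition on $U$, the algorithm's randomness, all keys and noise vectors of index below $s$, and the earlier measurements (14) of phase $s$. Let $\mathsf P_j$ be the orthogonal projection onto the span of the vectors $\Pi_3w_2$ used so far with sample $j$ in this phase.

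Each measurement vector is determined by earlier observations, so the likelihood is the same as for fixed vectors. Hence $v_s$ is conditionally Gaussian with covariance
$$\Sigma=\frac1{d'}\Big(I+b^2\theta^2\sum_j\mathsf P_j\Big)^{-1}.$$
Since $\sum_j\operatorname{tr}\mathsf P_j\le n_0$, we have $\Sigma\preceq I/d'$ and $\operatorname{tr}\Sigma\ge1-\theta^2n_0/d'\ge1/2$. The same two bounds hold for $v_i$ with $i>s$, whose law is unchanged.

Thus $\|w_2-v_i\|$ is a $d'^{-1/2}$-Lipschitz function of a standard Gaussian vector, with second moment at least $1/2$. By the Gaussian Poincaré inequality, its mean is at least $\sqrt{1/2-1/d'}\ge2/3$. Gaussian concentration gives
$$\mathbb P(\|w_2-v_i\|\le1/2)\le e^{-d'/72}.$$

*Conclusion.* The probability that the keys are inadmissible, or that one of the at most $q^2n_0$ relevant noise vectors has norm above 2, is at most $3q^2n_0e^{-cd'}$. By a union bound, all exceptional events together have probability at most
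$$Cq^2d'\theta^{-2}e^{-cd'/R^2}\le1/10,$$
where we used $q\theta^{-2}\le R^2$. Outside these events, the real and ideal runs coincide and the output is good. Conditioning on admissibility and averaging over $U$ and the keys proves the lemma. □

### C.4 Rescaling

Let $k=2\delta/\delta_1$, and replace $\ell(w;z)$ by $(Gk/C_2)\,\ell(w/k;z)$. The new losses are $G$-Lipschitz. Choose
$$\theta=\frac{2C_2\epsilon}{c_2G}\le\frac12,\qquad M=1+\theta\sqrt{\log N}.$$
By Lemma 8, no point with $h_q(w/k)\le1$ is $(\delta,\epsilon)$-stationary. The gap is at most $C_3\delta\epsilon\,e^Mq$ for a universal $C_3\ge16$.

Take $q=\lfloor Ne^{-M}/C_3\rfloor$, which is at least 1 when $N\ge C$. The gap is then at most $\Delta$. Also $2+q\lambda_1\le N$, so the hypothesis of Lemma 5 holds. Finally, $R\lesssim N+\sqrt N/\theta$, so (4) implies the hypothesis of Lemma 9. We conclude that
$$\mathcal T_0\ge qn_0\gtrsim\frac{dG^2}{\epsilon^2}\,N\,e^{-\theta\sqrt{\log N}}.\qquad\square$$

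## D PROOF FOR COROLLARY 1

For the upper bound, replace $\hat g_\nu(w;z)$ by $\nabla\ell(w+\nu U;z)$, with $U$ uniform in the unit ball. This gradient exists almost surely, is unbiased for $\nabla f_\nu(w)$, and has norm at most $G$. Section A then applies with $\Gamma=G$.

For the lower bound, use the same instance with phases of length $n_0=\lfloor1/(2\theta^2)\rfloor$. At each query of phase $s$ in the ideal run, reveal the entire vector $b\theta v_s+z_s^{(j)}$. Together with the data of index below $s$, it determines the ideal sample function. That function agrees with the true one near a good query, so the gradients agree as well.

Now $\sum_j\operatorname{tr}\mathsf P_j\le d'n_0$, and again $\operatorname{tr}\Sigma\ge1/2$. The rest of Section C is unchanged and gives
$$\mathcal T_1\ge qn_0\gtrsim\frac{G^2}{\epsilon^2}\,N\,e^{-\theta\sqrt{\log N}}.\qquad\square$$
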